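\documentclass[preprint]{elsarticle}

\usepackage[colorlinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\pr}[1]{\Pr\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Fast calculation of boundary crossing probabilities with estimated parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goodness-of-fit tests with estimated parameters, such as the Lilliefors test of normality, are usually calibrated by simulation. We give a deterministic algorithm that computes their finite-sample crossing probabilities to within $\eps$, for any two boundaries, in $n\,\mathrm{polylog}(n/\eps)$ operations, unless $\eps$ is exponentially small in a power of $n$. It applies to regular exponential families and to smooth log-concave location-scale families. In the normal case, $O(n\log n)$ digits can be computed in polynomial time, whereas computing $n^{1+\eta}$ digits is \#P-hard for every $\eta>0$.
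\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\ldots,X_n$ be a sample from a normal distribution with unknown mean and variance, and let $Z_{(1)}\le\ldots\le Z_{(n)}$ be the sorted values of the residuals
\[
Z_i=\frac{X_i-\bar X}{\hat\sigma},\qquad \hat\sigma^2=\frac1n\sum_i (X_i-\bar X)^2 .
\]
For arbitrary bounds $a_i,b_i\in[-\infty,\infty]$, we consider the \emph{non-crossing probability with estimated parameters}
\begin{align}\label{eq:main}
\pr{\forall i:\ a_i<Z_{(i)}\le b_i},
\end{align}
and its analogues in other parametric models. This is the probability that the empirical CDF of the residuals stays between two given boundaries. It determines the $p$-value of the Lilliefors test \cite{Lilliefors}, and of any other supremum-type test applied to a fitted distribution, such as those of \cite{BerkJones,DonohoJin}. It is also the simultaneous coverage of a band on a normal quantile plot \cite{AldorNoiman}.

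When the parameters are known, exact methods are available. These include Steck's determinant \cite{Steck}, the Poisson recursion of Khmaladze and Shinjikashvili \cite{KS}, its $O(n^2\log n)$ acceleration by Moscovich and Nadler \cite{MN}, and an $O(n^2)$ method for a single boundary \cite{Moscovich}. The recursions rest on the Markov property of the empirical CDF, which is lost when the boundaries move with an estimate formed from the whole sample. The effect of estimation persists as $n\to\infty$ \cite{KKW,Durbin73}, so it cannot be ignored.

The usual remedy is simulation. It is the source of the standard tables and fitted formulas for the normal \cite{Lilliefors,Dallal}, logistic \cite{Stephens} and Weibull \cite{Chandra} families, and of conditional tests in exponential families \cite{Lockhart}. Direct simulation takes on the order of $n/\eps^2$ operations to reach an error $\eps$. The closest exact work concerns the exponential distribution with unknown scale, treated by Durbin \cite{Durbin75} and by Margolin and Maurer \cite{Margolin}. Durbin's method is to compute a Fourier transform and invert it numerically, and we follow that plan. We know of no earlier algorithm for Eq.~\eqref{eq:main} whose cost is proved to be polynomial in $n$ and $\log(1/\eps)$ when, say, $\eps\ge e^{-\sqrt n}$.

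We show that the problem can be solved in nearly linear time. Throughout, $0<\eps<1/2$ and
\[
L=\log(n/\eps).
\]
For all boundaries, we compute Eq.~\eqref{eq:main} to within $\eps$ in $O(nL^7)$ operations provided that $L\le cn$. Theorem \ref{thm:exp} proves this, along with the corresponding result for other exponential families. Theorem \ref{thm:ls} gives a cost of $nL^{O(1)}$ for maximum likelihood fits of location-scale families that have no sufficient reduction, among them the logistic and extreme value families. It also computes the power against smooth alternatives.

Some restriction on $\eps$ is unavoidable. Our algorithm for Eq.~\eqref{eq:main} runs in polynomial time down to $\eps=n^{-O(n)}$, and Theorem \ref{thm:hard} shows that reaching $\eps=2^{-n^{1+\eta}}$ is \#P-hard. So, unless $\mathrm{FP}=\#\mathrm{P}$, the polynomial-time exact formulas for known parameters have no counterpart here.

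The main new ingredient is the estimate of Section \ref{sec:decay}. The Fourier transform that has to be inverted contains the indicator of the non-crossing event, and the boundaries may be very irregular. We prove that it nevertheless decays at a stretched exponential rate, uniformly over all boundaries. Only $L^{O(1)}$ of its values are therefore needed. Each is a non-crossing ``probability'' for a Poisson process with complex intensity, which we compute in Section \ref{sec:complex}.

An \emph{operation} is an arithmetic operation, a comparison or an elementary function applied to $O(L)$-bit numbers. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the model, but never on $n$, $\eps$ or the boundaries.

\section{Boundary crossing probability for a complex intensity}\label{sec:complex}

Let $X_1,\ldots,X_n$ be i.i.d.\ with a continuous distribution $F$, let $N(t)=\#\{i:X_i\le t\}$, and consider the event
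\[
A=\{\forall i:\ a_i<X_{(i)}\le b_i\}.
\]
Replacing $a_i$ by $\max_{j\le i}a_j$ and $b_i$ by $\min_{j\ge i}b_j$ leaves $A$ unchanged, so we take both sequences to be non-decreasing. Merge them into one list $t_1\le\ldots\le t_{2n}$, and put $t_0=-\infty$ and $t_{2n+1}=\infty$. Let $g_j$ be the number of $b$'s among $t_1,\ldots,t_j$, and $h_j$ the number of $a$'s among $t_1,\ldots,t_{j-1}$. Then
\begin{align}\label{eq:A}
A=\{g_j\le N(t_j)\le h_j \text{ for } j=1,\ldots,2n+1\}.
\end{align}
Both $g_j$ and $h_j$ rise from $0$ to $n$ in steps of at most one.

For a weight function $\omega$ with $|\omega|\le1$, put $\nu_j=\int_{t_{j-1}}^{t_j}\omega\,dF$. Summing over the counts in the $2n+1$ cells gives
\begin{align}\label{eq:multinomial}
\E\Big[\one_A\prod_i\omega(X_i)\Big]=\sum n!\prod_{j=1}^{2n+1}\frac{\nu_j^{n_j}}{n_j!},
\end{align}
where the sum is over all non-negative integers $n_j$ with $g_j\le n_1+\ldots+n_j\le h_j$ for every $j$.

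\begin{lemma}\label{lem:fast}
Given complex numbers with $\sum_j|\nu_j|\le1$, the sum in Eq.~\eqref{eq:multinomial} can be computed to within $\eps$ in $O(nL^3)$ operations. It suffices to know the $\nu_j$ to $O(L)$ bits.
\end{lemma}

The proof starts from the convolution recursion of \cite{KS,MN} and advances many steps at once, as in \cite{Moscovich}. The recursive separation of an interior from a boundary layer is a known technique. It appears in stencil computations \cite{Ahmad} and in the programming contest folklore on counting lattice paths. We give the details because we need complex weights and a bound on the rounding error.

\begin{proof}
Let $\pi_j(k)=e^{-n|\nu_j|}(n\nu_j)^k/k!$ for $k\ge0$, so that $\|\pi_j\|_1=1$. Let $Q_0$ be the unit mass at zero and
\[
Q_j=\one_{[g_j,h_j]}\cdot(Q_{j-1}\star\pi_j).
\]
The required sum is $n!\,n^{-n}e^{n\sum|\nu_j|}\,Q_{2n+1}(n)$, and the prefactor is $O(\sqrt n)$.

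We first shorten the kernels. Split step $j$ into $m_j=\max(1,\lceil n|\nu_j|\rceil)$ steps with parameter $\nu_j/m_j$, using the window $[g_{j-1},h_j]$ in all but the last of them. The result is unchanged. After renumbering there are at most $3n+1$ steps, each with $n|\nu_j|\le1$, and the ends of the windows still rise by at most one per step. Cut each kernel off after index $J$. Every step is a contraction in $\ell^1$, so the total error is at most $(3n+1)/(J+1)!$, and some $J=O(L)$ suffices.

Arrange the steps in a balanced binary tree. For each node $(l,r]$, with $k=r-l$, precompute the convolution $\Pi_{l,r}$ of its $k$ kernels. This vector has length $kJ+1$. To apply the steps in $(l,r]$ to a vector $v$ supported in $[g_l,h_l]$, proceed directly if $k=1$, and otherwise as follows.
\begin{enumerate}
\item Write $v=v'+v''$, where $v'$ is the restriction of $v$ to $[g_r,\,h_l-kJ]$.
\item Compute $v'\star\Pi_{l,r}$ by the FFT.
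\item Recursively apply to $v''$ the first half of the steps, and then the second half.
\item Return the sum of the two results.
\end{enumerate}
This is correct because mass that starts in $[g_r,h_l-kJ]$ remains in $[g_r,h_l]$, where none of the windows affects it.

Define the depth of a position $x$ after step $j$ as $\min(x-g_j,\,h_j-x)$. The entries of $v''$ have depth less than $kJ$, and one step raises the depth by at most $J$. Hence the inputs to both recursive calls have depth at most $2kJ$. It follows that a call with $k$ steps only handles vectors supported on two intervals of length $O(kJ)$. Its own work is $O(kJ\log(nJ))$. Summing over the tree, including the precomputation, gives $O(nJ\log n\log(nJ))=O(nL^3)$.

Finally, suppose each kernel and each convolution is computed with $\ell^1$ error at most $\eta\le n^{-3}$. Then $\Pi_{l,r}$ has error $O(k\eta)$. The exact maps are contractions and $\|v'\|_1+\|v''\|_1=\|v\|_1$. So on inputs of norm $O(1)$, the error of a call satisfies $e(k)\le e(\lfloor k/2\rfloor)+e(\lceil k/2\rceil)+O(k\eta)$, and the final error is $O(\eta n\log n)$. Perturbing $(\nu_j)$ by $\eta$ in $\ell^1$ changes Eq.~\eqref{eq:multinomial} by at most $(1+\eta)^n-1$. Thus $O(L)$ bits suffice throughout.
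\end{proof}

\section{Decay of the Fourier transform}\label{sec:decay}

Fix a function $\phi=(\phi_1,\ldots,\phi_d):\R\to\R^d$, and define
\[
T=\sum_{i=1}^n\phi(X_i),\qquad \chi_A(s)=\E\big[\one_A\,e^{\ii s\cdot T}\big],\quad s\in\R^d .
\]
Each value of $\chi_A$ is an instance of Eq.~\eqref{eq:multinomial}, with $\omega=e^{\ii s\cdot\phi}$. To bound it we need only a local assumption.
\begin{itemize}
\item[(E1)] On some compact interval $I_0$, the distribution $F$ has a density bounded above and away from zero, $\phi$ is continuously differentiable, and $1,\phi_1,\ldots,\phi_d$ are linearly independent.
\end{itemize}

\begin{lemma}\label{lem:decay}
Assume (E1). Let $A$ be any finite intersection of events of the form $\{N(t)\in B\}$, with $t\in\R$ and $B\subset\Z$. Then for all $n$ and $s$,
\[
|\chi_A(s)|\le C\exp\Big(-c\min\big\{n,\ (n|s|^2)^{1/3}\big\}\Big).
\]
The constants depend only on $\phi|_{I_0}$ and on the two bounds for the density.
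\end{lemma}

Conditioning to create independent blocks is a classical way to bound a characteristic function, see e.g.\ \cite{GotzeHipp}. Here we also have to show that the boundaries cannot undo the cancellation within a block. The reason is that a block either loses a fixed fraction of its mass to the boundaries, or keeps enough of it for the phases to cancel.

\begin{proof}
Let $m=\lfloor\min\{n,(n|s|^2)^{1/3}\}\rfloor$. We may assume that $m\ge1$. Put $u=s/|s|$. By linear independence, $u\cdot\phi'$ does not vanish identically on $I_0$. By compactness of the unit sphere and uniform continuity of $\phi'$, there is an interval $I_u\subset I_0$, of length independent of $u$, on which $c\le|u\cdot\phi'|\le C$. Cut $I_u$ into $m$ blocks of equal length. Their probabilities satisfy $p_j\ge c/m$.

Let $Y$ be distributed as $u\cdot\phi(X_1)$ given that $X_1$ lies in block $j$, and let $r_j=|\E e^{\ii|s|Y}|$. The variable $Y$ takes values in an interval of length $C/m$ and has density at most $Cm$. Choose $\vartheta$ such that $r_j=\E\cos(|s|Y-\vartheta)$. The probability that $|s|Y-\vartheta$ is within $\tau$ of $2\pi\Z$ is at most $C\tau(1+m/|s|)$. This is at most $1/2$ for $\tau=c\min(1,|s|/m)$. Therefore
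\begin{align}\label{eq:rj}
1-r_j\ge\tfrac12(1-\cos\tau)\ge c\min(1,|s|^2/m^2).
\end{align}

Now condition on the number $N_j$ of points in each block, and on the numbers of points to the left and to the right of $I_u$. The configurations in these $m+2$ pieces are then independent. Moreover, $A$ is an intersection of events $A_j$, each of which involves one piece only. Let $T_j$ be the contribution of block $j$ to $T$. Writing $\one_{A_j}=\frac12+(\one_{A_j}-\frac12)$, where the second term has modulus $\frac12$, we get
\[
\Big|\E\big[\one_{A_j}e^{\ii s\cdot T_j}\,\big|\,\text{counts}\big]\Big|\le\frac{1+r_j^{N_j}}2 .
\]
The two outer pieces contribute factors of modulus at most one. Expanding the product and using the generating function of the multinomial distribution,
\begin{align*}
|\chi_A(s)|\le\E\prod_{j=1}^m\frac{1+r_j^{N_j}}2
=2^{-m}\sum_{\mathcal J\subset\{1,\ldots,m\}}\Big(1-\sum_{j\in \mathcal J}p_j(1-r_j)\Big)^n
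\le\prod_{j=1}^m\frac{1+e^{-np_j(1-r_j)}}2 .
\end{align*}
By Eq.~\eqref{eq:rj} and the choice of $m$, we have $np_j(1-r_j)\ge c\min(n/m,\,n|s|^2/m^3)\ge c$. Hence the product is at most $e^{-cm}$.
\end{proof}

\section{Boundary crossing probability in an exponential family}\label{sec:exp}

In an exponential family with sufficient statistic $T=\sum_i\phi(X_i)$, the law of the sample given $T$ is free of the unknown parameter. The fitted boundaries are functions of $T$, so they are fixed under this conditioning. We may therefore take $F$ to be the maximum likelihood fit and center $\phi$ under $F$. The observed value of $T$ is then zero, and the quantity to compute is $\pr{A\mid T=0}$. In addition to (E1) we assume:
\begin{itemize}
\item[(E2)] $\E\phi(X_1)=0$ and $\E e^{c|\phi(X_1)|}<\infty$ for some $c>0$.
\item[(E3)] For some $\gamma>0$, we have $\big|\int_I e^{\ii s\cdot\phi}\,dF\big|\le C|s|^{-\gamma}$ for all intervals $I$ and all $s\ne0$.
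\end{itemize}
We will see that for large $n$ the function $y\mapsto\pr{A\mid T=y}$ has a version that is continuous near zero. This is the version meant below.

\begin{theorem}\label{thm:exp}
Assume (E1)--(E3), and count an evaluation of $\int_{-\infty}^xe^{\ii s\cdot\phi}dF$ as one operation. There are constants $n_0,c_1,C$ such that for $n\ge n_0$, all boundaries and all $\eps$, the probability $\pr{A\mid T=0}$ can be computed deterministically to within $\eps$ in
\[
O\big(nL^{C}\eps^{-C/n}\big)
\]
operations. If $L\le c_1n$, then $O(nL^{2d+3})$ operations suffice.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:multinomial} and (E3), $|\chi_A(s)|\le(\sum_j|\nu_j|)^n\le(C(2n+1)|s|^{-\gamma})^n$. So for some $R_1=O(n^{1/\gamma})$ with $R_1\ge1$,
\begin{align}\label{eq:high}
|\chi_A(s)|\le2^{-n}(R_1/|s|)^{\gamma n}.
\end{align}
Take $n_0$ with $\gamma\lfloor n_0/2\rfloor\ge d+1$. Then $\chi_A$ is integrable, and the measure $\pr{A,\,T\in\cdot\,}$ has a continuous density $p_A$ bounded by $n^{O(1)}$. Let $p$ be the density of $T$, which is the case of trivial boundaries. Then $0\le p_A\le p$, and we seek $p_A(0)/p(0)$. The covariance of $\phi(X_1)$ is non-singular by (E1). The local limit theorem for densities \cite[Theorem 19.1]{BR} thus gives $p(0)\ge cn^{-d/2}$, after increasing $n_0$. It therefore suffices to compute $p_A(0)$, for every $A$, to within $\eta=c\,\eps n^{-d/2}=e^{-O(L)}$.

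\emph{Discretization.} Split $T$ into the sums over two halves of the sample. Each has a density bounded by $n^{O(1)}$, and if $T=y$ then one of them has norm at least $|y|/2$. By (E2) and Bernstein's inequality,
\[
p(y)\le n^{O(1)}\exp\big(-c\min(|y|^2/n,\,|y|)\big).
\]
This bound and Eq.~\eqref{eq:high} justify the Poisson summation formula
\begin{align}\label{eq:poisson}
\sum_{j\in\Z^d}p_A(Dj)=D^{-d}\sum_{s\in(2\pi/D)\Z^d}\chi_A(s).
\end{align}
Let $D=C_1(\sqrt{nL}+L)$ with $C_1$ large. The terms with $j\ne0$ on the left then add up to at most $\eta/3$. We keep only the terms with $|s|\le R$ on the right, where $R$ is chosen as follows.

\emph{The case $L\le c_1n$.} Let $R=C_2L^{3/2}/\sqrt n$. We use Lemma \ref{lem:decay} for $R<|s|\le R_1$, and Eq.~\eqref{eq:high} for $|s|>R_1$. The omitted terms contribute at most
\[
CR_1^d\Big(e^{-c\min(n,\,C_2^{2/3}L)}+2^{-n}\Big).
\]
Since $R_1^d=e^{O(L)}$, this is below $\eta/3$ if we take $C_2$ large and then $c_1$ small. The number of terms kept is $O((RD)^d)=O(L^{2d})$.

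\emph{The case $L>c_1n$.} Let $R=R_1e^{C_3L/n}$. By Eq.~\eqref{eq:high}, the omitted terms contribute at most
\[
CR^d(R_1/R)^{\gamma n}\le CR_1^d\,e^{-C_3\gamma L/2},
\]
which is below $\eta/3$ for large $C_3$. As $n=O(L)$, the number of terms kept is $L^{O(1)}\eps^{-O(1/n)}$.

In both cases, each remaining term is needed to accuracy $e^{-O(L)}$. By Lemma \ref{lem:fast} it costs $O(nL^3)$ operations.
\end{proof}

The assumptions hold for the normal family, where $\phi=(x,x^2-1)$, and for the exponential and gamma families, where $\phi$ is a centered version of $x$ or of $(x,\log x)$. Only (E3) needs an argument, and in the exponential case it follows by direct integration.

For the other two families let $|s|$ be large. Discard the region $|x|>|s|^{1/10}$, and for the gamma family also $x<|s|^{-1/10}$. The discarded mass is at most a negative power of $|s|$. On the remaining interval, the supremum and the total variation of the density are $O(|s|^{1/10})$. If $|s_2|\ge|s|^{1/2}$, the phase $s\cdot\phi$ has second derivative at least $|s|^{3/10}$ in absolute value. Otherwise its first derivative is monotone and at least $|s|/4$ in absolute value. Van der Corput's lemma \cite[Section VIII.1.2]{Stein} now bounds the integral by $O(|s|^{-1/20})$ in both cases. For the gamma family, the constants of Theorem \ref{thm:exp} depend on the fitted shape parameter.

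\begin{corollary}\label{cor:normal}
For $n\ge n_0$, Eq.~\eqref{eq:main} can be computed to within $\eps$ in $nL^{O(1)}\eps^{-O(1/n)}$ bit operations, apart from reading the boundaries. If $L\le c_1n$, the computation takes $O(nL^7)$ operations in the sense of Theorem \ref{thm:exp}.
\end{corollary}

\begin{proof}
Let $F=\Phi$ be the standard normal distribution. The value $T=y$ determines $(\bar X,\hat\sigma)=(\mu(y),\sigma(y))$, and $y=0$ corresponds to $(0,1)$. The residuals are independent of $T$. So for almost every $y$ near zero,
\[
p_A(y)/p(y)=\pr{\forall i:\ a_i<\mu(y)+\sigma(y)Z_{(i)}\le b_i}.
\]
The residuals have no atoms, so both sides are continuous, and at $y=0$ we obtain Eq.~\eqref{eq:main}.

The integrals $\nu_j$ may be restricted to $|x|\le C\sqrt L$, and only $O(L)$ bits of their end points matter. Their integrand is the exponential of a quadratic polynomial, and $O(L(1+|s|))$ terms of its power series suffice. Each integral thus costs $(L(1+|s|))^{O(1)}$ bit operations, where $|s|\le L^{O(1)}\eps^{-O(1/n)}$.
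\end{proof}

\section{Boundary crossing probability in a location-scale family}\label{sec:ls}

We now fit the location-scale family generated by a density proportional to $e^{-\rho}$, where $\rho''>0$. For $\theta=(\alpha,\beta)$ with $\alpha>0$, put $z_i(\theta)=\alpha X_i+\beta$. The maximum likelihood estimate $\hat\theta$ minimizes the strictly convex function
\[
M(\theta)=\sum_i\rho(z_i(\theta))-n\log\alpha ,
\]
and the residuals are $Z_i=z_i(\hat\theta)$. The data have a density $q$. It is proportional to $e^{-\rho}$ when we compute a $p$-value, and is an alternative when we compute power. Let
\[
\phi(x)=\big(x\rho'(x)-1,\ \rho'(x)\big).
\]
We make the following assumptions.
\begin{itemize}
\item[(L1)] The density $q$ is bounded and positive. Both $\rho$ and $\log q$ extend holomorphically to a strip $|\operatorname{Im}z|<r$.
\item[(L2)] $\E\exp(W(X_1)^c)<\infty$ for some $c>0$, where
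\[
W(x)=|x|+\sup\{|\rho(z)|+|\log q(z)|:\ \operatorname{dist}(z,[0,x])<r\}.
\]
\item[(L3)] $\E\phi(X_1)=0$.
\end{itemize}
The last condition fixes the location and scale of $q$, which do not affect the residuals. Under the null hypothesis it follows from integration by parts. The first two hold under the null for the normal family, for the logistic family with $\rho=2\log\cosh(x/2)$, and for the extreme value family with $\rho=e^x-x$. The last of these covers Weibull data after taking logarithms. They also hold for a normal fit to logistic or extreme value data, or to a mixture of two normal laws with equal variances.

\begin{theorem}\label{thm:ls}
Assume (L1)--(L3), and count an evaluation of $\rho,\rho',\rho'',q$ or of the quantile function of $q$ as one operation. There are constants $n_0,c_0$ such that for $n\ge n_0$, $L\le n^{c_0}$ and all boundaries, the probability
\[
P=\pr{\forall i:\ a_i<Z_{(i)}\le b_i}
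\]
can be computed deterministically to within $\eps$ in $nL^{O(1)}$ operations.
\end{theorem}

The proof integrates over the value of the estimate. Its density is expressed through the score and the Hessian as in Skovgaard \cite{Skovgaard}, after a random perturbation of the kind used by Barber and Janson \cite{BarberJanson}. The perturbation appears only in the analysis.

\begin{proof}
It suffices to reach an error $O(\eps)$. We take $c_0$ so small that each of the finitely many powers of $L$ below is $o(n^{1/10})$. We write $z\in A$ when the sorted entries of $z$ satisfy the bounds. Let $S(\theta)$ and $H(\theta)$ be the gradient and Hessian of $M$, and let $\theta_0=(1,0)$.

\emph{Step 1: truncation.} Let $I$ be the interval between the quantiles of $q$ of orders $\eps/n$ and $1-\eps/n$. The function $W$ increases as $x$ moves away from zero, so (L2) and Markov's inequality give $W\le L^{O(1)}$ on $I$. By Cauchy's estimates, $\rho$, $\log q$ and their first three derivatives are bounded by $L^{O(1)}$ within complex distance $r/2$ of $I$. Let $I^+$ be the real $(r/8)$-neighborhood of $I$. Let $A^+$ be the set of $z\in A$ with all entries in $I^+$. It has the same form as $A$.

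By Cauchy--Schwarz and (L3), $\E[\phi(X_1)\one_I(X_1)]=O(n^{-1/2})$. Since $S(\theta_0)=\sum_i\phi(X_i)$, Hoeffding's inequality shows that the following event $G$ has probability $1-O(\eps)$:
\[
\text{all } X_i\in I,\qquad |S(\theta_0)|\le L^{C}\sqrt n,\qquad \#\{i:|X_i|\le1\}\ge cn .
\]
The quadratic form of $H(\theta)$ at $(u,v)$ is $\sum_i\rho''(z_i)(uX_i+v)^2+nu^2/\alpha^2$. For $|X_i|\le1$ we have $(uX_i+v)^2\ge v^2/2-u^2$. Hence on $G$,
\begin{align}\label{eq:convex}
H(\theta)\succeq cn\,\mathrm{Id}\qquad\text{for }|\theta-\theta_0|\le1/2 ,
\end{align}
and so $|\hat\theta-\theta_0|\le L^{O(1)}/\sqrt n$. Let $\Theta$ be a square centered at $\theta_0$ whose half-side is twice this bound. For $\theta\in\Theta$, the map $x\mapsto\alpha x+\beta$ and its inverse move points of $I^+$ by $o(1)$.

\emph{Step 2: the density of a perturbed estimate.} Put $\delta=\eps/n^3$. Let $\xi$ be an independent standard normal vector in $\R^2$, and let $\tilde\theta$ be the solution of $S(\tilde\theta)=\delta\xi$, if there is one. On $G\cap\{|\xi|\le cn\}$, Eq.~\eqref{eq:convex} shows that $\tilde\theta$ exists and that $|\tilde\theta-\hat\theta|\le\delta$. In particular $\tilde\theta\in\Theta$, and $|z_i(\tilde\theta)-Z_i|\le\delta L^{O(1)}$ for all $i$.

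We claim that $\pr{G,\ |Z_1-a|\le t}=O(t)$, uniformly in $a$. Fix $X_2,\ldots,X_n$ such that $G$ holds for some value of $X_1$. As $X_1$ ranges over $I$, the score $S(\theta_0)$ changes by at most $L^{O(1)}$, so the bounds of Step 1 persist with other constants. Implicit differentiation then gives $|\partial\hat\theta/\partial X_1|\le L^{O(1)}/n$. Therefore
\[
\partial Z_1/\partial X_1=\hat\alpha+O(L^{O(1)}/n)\ge1/2\qquad\text{throughout } I.
\]
The claim follows because $q$ is bounded.

Apply the claim to all $n$ residuals and all $2n$ bounds. Outside an event of probability $O(\eps)$, no residual crosses a bound when $\hat\theta$ is replaced by $\tilde\theta$. Thus
\[
P=\pr{\tilde\theta\in\Theta,\ z(\tilde\theta)\in A^+}+O(\eps).
\]
Given the sample, the map $S$ is injective and has Jacobian $\det H>0$. If $k_\delta$ is the density of $\delta\xi$, a change of variables yields
\begin{align}\label{eq:rice}
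P=\int_\Theta U(\theta)\,d\theta+O(\eps),\qquad
U(\theta)=\E\big[\one_{A^+}(z(\theta))\,k_\delta(S(\theta))\det H(\theta)\big].
\end{align}

\emph{Step 3: Fourier expansion.} Fix $\theta\in\Theta$. The $z_i=z_i(\theta)$ are i.i.d.\ with density $q_\theta(z)=\alpha^{-1}q((z-\beta)/\alpha)$. Put $T=\sum_i\phi(z_i)$ and $M_j=\sum_iz_i^j\rho''(z_i)$. Direct differentiation gives
\[
S(\theta)=BT,\quad B=\begin{pmatrix}1/\alpha&-\beta/\alpha\\0&1\end{pmatrix},\qquad
\det H(\theta)=\frac{\Gamma}{\alpha^2},\quad \Gamma=(n+M_2)M_0-M_1^2 .
\]
On $A^+$ we have $0<\Gamma\le n^3$. If $k$ denotes the density of $\delta B^{-1}\xi$, then $U(\theta)=\alpha^{-1}\E[\one_{A^+}\Gamma\,k(T)]$.

The vectors $\phi(z_i)\one_{I^+}(z_i)$ are bounded by $L^{O(1)}$. Comparing them with $\phi(X_i)\one_I(X_i)$ shows that their mean has norm at most $L^{O(1)}/\sqrt n$. Let $D$ be $\sqrt n$ times a large power of $L$. Hoeffding's inequality gives $\pr{A^+,\,|T|>D/2}\le\eps\delta^2/n^3$. We may therefore replace $k(T)$, at a cost of $O(\eps)$, by its periodization
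\[
\sum_{j\in\Z^2}k(T+Dj)=D^{-2}\sum_{s\in(2\pi/D)\Z^2}\hat k(s)\,e^{\ii s\cdot T},\qquad \hat k(s)=e^{-\delta^2|B^{-\top}s|^2/2}.
\]
Indeed, the periodization is always $O(\delta^{-2})$, and its terms with $j\ne0$ add up to $O(e^{-c/\delta^2})$ when $|T|\le D/2$.

Define $\chi(\theta,s)=\E[\one_{A^+}\Gamma e^{\ii s\cdot T}]$. The factor $\Gamma$ is a sum of $O(n^2)$ terms, each bounded by $L^{O(1)}$ on $A^+$ and involving at most two of the $z_i$. After conditioning on those two, $A^+$ is an event of the type allowed in Lemma \ref{lem:decay} for the other $n-2$ points.

Condition (E1) holds on $[-1,1]$, uniformly in $\theta$. To see the linear independence, suppose that $(s_1x+s_2)\rho'(x)$ is constant there. By analyticity it is constant on $\R$. Since $\rho'$ is strictly increasing and has a zero, this forces $s_1=s_2=0$. Hence
\[
|\chi(\theta,s)|\le Cn^3\exp\big(-c\min\{n,(n|s|^2)^{1/3}\}\big).
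\]
As $D^{-2}\sum_s\hat k(s)=O(\delta^{-2})$, the frequencies above $R=CL^{3/2}/\sqrt n$ contribute $O(\eps)$ when $C$ is large. For the others we have $|s|\le1$ and $\hat k(s)=1+O(\delta^2)$. So, uniformly on $\Theta$,
\begin{align}\label{eq:Y}
U(\theta)=Y(\theta)+O(\eps),\qquad Y(\theta)=\frac1{\alpha D^2}\sum_{|s|\le R}\chi(\theta,s),
\end{align}
and this sum has $L^{O(1)}$ terms.

\emph{Step 4: integration over $\theta$.} In the integral
\[
\chi(\theta,s)=\int_{A^+}\Gamma(z)\,e^{\ii s\cdot T(z)}\prod_iq_\theta(z_i)\,dz ,
\]
only the last product depends on $\theta$. For $z\in I^+$, the function $\theta\mapsto\log q_\theta(z)$ is holomorphic within distance $n^{-1/2}$ of $\Theta$, with second derivatives bounded by $L^{O(1)}$. It is real for real $\theta$, so its first-order change in an imaginary direction is purely imaginary. Consequently, within distance $\kappa=L^{-C}/\sqrt n$ of $\Theta$ and for large $C$,
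\[
\operatorname{Re}\log q_\theta(z)\le\log q_{\operatorname{Re}\theta}(z)+L^{O(1)}|\operatorname{Im}\theta|^2\le\log q_{\operatorname{Re}\theta}(z)+1/n .
\]
Thus $Y$ is holomorphic and $O(n^3)$ in this neighborhood.

Divide $\Theta$ into $L^{O(1)}$ squares of side at most $\kappa/4$. On each of them, $Y$ is within $O(n^32^{-m})$ of a Taylor polynomial of degree less than $m$ in each variable. The $m\times m$ Gauss--Legendre rule has positive weights and integrates this polynomial exactly. With $m=O(L)$, we obtain $\int_\Theta Y$ to within $\eps$ from $L^{O(1)}$ values of $Y$.

\emph{Step 5: evaluation.} In $\Gamma$, replace each $M_j$ by $(e^{\ii\tau M_j}-1)/(\ii\tau)$, where $\tau=\eps/n^4$. On $A^+$ this changes $\Gamma$ by $O(\eps)$. It turns $\chi(\theta,s)$ into a combination of $O(1)$ expressions of the form \eqref{eq:multinomial}, with coefficients of size $e^{O(L)}$. Their weights $\omega$ have modulus one on $I^+$ and may be set to zero elsewhere.

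Each $\nu_j$ is now the integral, over a subinterval of $I^+$, of a function that is holomorphic and $O(1)$ within distance $L^{-O(1)}$ of $I^+$. Piecewise Gauss--Legendre quadrature computes it to $O(L)$ bits in $L^{O(1)}$ operations. The theorem follows from Lemma \ref{lem:fast} and Eqs.~\eqref{eq:rice} and \eqref{eq:Y}.
\end{proof}

\section{Computing p-values for tests with estimated parameters}\label{sec:pvalues}

Let $u_{(i)}=F_{\hat\theta}(X_{(i)})$, where $F_{\hat\theta}$ is the fitted distribution. As in \cite{MN}, consider a statistic of the form
\[
K=\max_i\,\max\{r_i(u_{(i)}),\ s_i(u_{(i)})\},
\]
with $r_i$ increasing and $s_i$ decreasing. The event $\{K<t\}$ confines each $u_{(i)}$ to an interval. So the $p$-value is one minus a probability of the kind computed in Theorem \ref{thm:exp} or Theorem \ref{thm:ls}. For example, the Lilliefors statistic has $r_i(u)=u-(i-1)/n$ and $s_i(u)=i/n-u$. Its distribution function at $t$ is Eq.~\eqref{eq:main} with
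\[
a_i=\Phi^{-1}\Big(\frac in-t\Big),\qquad b_i=\Phi^{-1}\Big(\frac{i-1}n+t\Big),
\]
where arguments outside $(0,1)$ give infinite bounds. Using the divisor $n-1$ in $\hat\sigma^2$ merely rescales these bounds. Critical values and simultaneous bands follow by bisection in $t$, and power follows from Theorem \ref{thm:ls}.

Small $p$-values can be obtained with relative accuracy. To reach relative error $\eta$, square $\eps$ repeatedly until the computed $p$-value exceeds $2\eps/\eta$. If the true value is $p>0$, this stops with $L=O(\log(n/(\eta p)))$. Within the ranges of the two theorems, the cost thus grows as a power of $\log(1/p)$, whereas direct simulation needs on the order of $1/(\eta^2p)$ samples.

\subsection{Limits on the attainable precision}

For every fixed $C$, Corollary \ref{cor:normal} computes $Cn\log n$ binary digits of Eq.~\eqref{eq:main} in polynomial time. We now show that the exponent of $n$ cannot be raised. We use a theorem of Dyer and Frieze \cite{DyerFrieze}: given positive integers $w_1,\ldots,w_m,t$ in binary, it is \#P-hard to compute
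\begin{align}\label{eq:knapsack}
V=\pr{w_1U_1+\ldots+w_mU_m\le t},\qquad U_i\text{ i.i.d.\ uniform on }[0,1].
\end{align}

\begin{theorem}\label{thm:hard}
Fix $\eta>0$. Given $n$ and rational or infinite bounds, computing Eq.~\eqref{eq:main} to within $2^{-n^{1+\eta}}$ is \#P-hard under polynomial-time Turing reductions.
\end{theorem}

\begin{proof}
We may assume that $\eta<1$. Take an instance of Eq.~\eqref{eq:knapsack} of binary length $\ell$, with $t\le w:=\sum_iw_i$. By inclusion--exclusion, $V$ is an integer multiple of $1/(m!\prod_iw_i)$, and this denominator is $2^{O(\ell^2)}$. Choose $n=2k^2$ of order $(C\ell)^{3/\eta}$, with $k$ an integer and $C$ large.

The vector of residuals is uniform on the sphere $\{\sum z_i=0,\ \sum z_i^2=n\}$. Let $v=(Z_{(2)},\ldots,Z_{(n-1)})$, and let $\Sigma_1$ and $\Sigma_2$ be the sum and the sum of squares of its entries. The two remaining residuals are
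\[
-\Sigma_1/2\pm\Delta,\qquad\text{where}\quad \Delta^2=k^2-\Sigma_2/2-\Sigma_1^2/4 .
\]
The Jacobian of the two constraints with respect to these residuals is $4\Delta$. Hence $v$ has density $c_n/\Delta$ on its support, for a normalizing constant $c_n$. Mapping the ellipsoid $\{\Delta^2>0\}$ linearly onto the unit ball shows that $\int dv/\Delta=O(n^{n/2})$. So $c_n\ge n^{-n}$ for large $n$.

Put $\lambda=2^{-C'\ell^2}n^{-4}$, with $C'$ a large constant. Assign the values $u_i=w_1/w,\ldots,w_m/w$ to $m$ of the indices $2\le i\le n-1$, and $u_i=\lambda$ to the others. For all these indices set
\[
a_i=\lambda i,\qquad b_i=\lambda(i+u_i).
\]
The intervals $(a_i,b_i]$ are disjoint and increasing, and the box that they define lies in the support of $v$. Let $P_0$ be the value of Eq.~\eqref{eq:main} with no bounds on $Z_{(1)}$ and $Z_{(n)}$. Let $P_1$ be its value with the additional bound
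\[
Z_{(n)}>k-\frac\lambda2\Big(\sum_{i=2}^{n-1}i+\frac tw\Big).
\]

In the box, $\Delta=k+O(\lambda^2n^4)$. Write $Z_{(i)}=\lambda(i+u_iU_i)$. Conditionally on the box, the joint density of the $U_i$ on the unit cube is $1+O(\lambda^2n^4)$, and the additional bound reads
\[
\sum_iu_iU_i<t/w+O(\lambda n^4).
\]
The indices with $u_i=\lambda$ contribute at most $n\lambda$ to this sum. Under the uniform law, the sum over the other $m$ indices has density at most $w\le2^\ell$. Therefore
\[
P_1/P_0=V+O(2^\ell\lambda n^4),
\]
which determines $V$ by rounding if $C'$ is large enough.

Finally, every $u_i$ is at least $\lambda$, so $P_0\ge c_nk^{-1}\lambda^{2n}\ge2^{-O(n(\ell^2+\log n))}$. By the choice of $n$, the error $2^{-n^{1+\eta}}$ is smaller than $P_0\lambda$. Approximations of $P_0$ and $P_1$ with this error thus suffice to recover $V$.
\end{proof}

The results of this paper are complexity bounds. The algorithms have not been implemented, and we have not optimized the constants or the powers of $L$. Theorem \ref{thm:ls} uses convexity to identify the estimate, so it does not cover families such as the Cauchy.

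\section{References}
\renewcommand{\bibsection}{}

\end{document}
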